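\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lin}{span}
\DeclareMathOperator{\SC}{SC}

\title{Test sets and one round of cuts: a Hoffman--Kruskal theorem for Mixed Integer Programming with real data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the mixed integer linear programs that share a matrix whose continuous columns have full row rank. The right-hand side, the costs and the bounds on all variables, integer ones included, range over the reals. We prove that one round of split cuts decides feasibility throughout this family if and only if a certain matrix $W$ is totally unimodular. The rows of $W$ are the unit vectors and the primitive normals of the extreme Benders feasibility cuts. The condition can be tested in polynomial time, although $W$ may have exponentially many rows. We also characterize the matrices for which one round always gives the whole mixed integer hull. The proofs come from an analysis of test sets. For every such matrix, a double test set that is universal for real data has at least $2^{r+1}-2$ integer parts, where $r$ is the largest rank with which a connected block of continuous variables is coupled to the integer variables. The smallest one has at most one opposite pair in each parity class exactly when $W$ is totally unimodular.
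\end{abstract}

\section{Introduction}

Improving directions and cutting planes are the primal and the dual way of certifying optimality in integer programming. In the pure integer case, total unimodularity marks the point at which both become as simple as in linear programming. The Graver basis reduces to the circuits, and by the theorem of Hoffman and Kruskal \cite{HK} the integer hull is obtained by rounding the right-hand side. This picture breaks down for mixed integer programs (MIPs) with fractional data. Conforti, Di Summa, Eisenbrand and Wolsey \cite{CDEW} showed that feasibility is NP-complete already for network matrices and half-integral demands. Which property of a matrix, then, plays the role of total unimodularity for MIPs?

Our starting point is the work of Puerto and Ruiz Alba \cite{PR}. Since the mixed Graver basis may be infinite \cite{CGST,Hem}, they introduce double test sets, in which a move of the integer variables is followed by a repair of the continuous ones. They construct a finite one from the matrices $B^{-1}A^I$, where $B$ runs over the bases of the continuous columns $A^R$ and $A^I$ holds the integer columns. They also report that the size of the resulting sets is a main obstacle to using them. Let $W$ be the matrix formed by the unit vectors and the nonzero rows of all the $B^{-1}A^I$, scaled to primitive integer vectors. We show that $W$ answers the question above.

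Our contribution consists of the following results. In all of them $A^R$ has full row rank, as in \cite{PR}, and ``all data'' means all real right-hand sides, costs and bounds, including fractional bounds on integer variables. The number $r(A)\ge1$ is the coupling rank of Definition \ref{def:block}.
\begin{enumerate}
\item One round of split cuts decides feasibility for all data if and only if $W$ is totally unimodular (Theorem \ref{th:cuts}). Thus either rounding the Benders cuts is always enough, or all split cuts together sometimes fail to detect infeasibility.
\item One round of split cuts gives the mixed integer hull for all data if and only if $W$ is totally unimodular and $r(A)=1$ (Theorem \ref{th:hull}).
\item Every double test set valid for all data has at least $2^{r(A)+1}-2$ nonzero integer parts (Theorem \ref{th:size}). Those of the smallest one are distinct modulo $2$, up to sign, if and only if $W$ is totally unimodular (Theorem \ref{th:parity}).
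\item Given $A$, total unimodularity of $W$ can be decided in polynomial time (Theorem \ref{th:rec}).
\end{enumerate}
The hard part of the first result is necessity. The classical argument takes a bad submatrix and prescribes the right-hand sides of its rows. This is not possible here, because exponentially many Benders cuts share the same few bounds. We use instead a family of quadratic forms on the integer variables, together with the idea, due to Voronoi (see \cite{CS}), of looking at the shortest vectors in each parity class.

Several lines of work are close to ours. For pure integer programs with \emph{integer} data, the matrices for which one round of Chv\'atal--Gomory cuts suffices are said to have the Edmonds--Johnson property \cite{GS}. That class is larger, since it contains the matching matrices. Recognizing individual polytopes of Chv\'atal rank one is NP-hard \cite{CLL}, and Del Pia \cite{DP} showed that $0/1$ programming over them is as hard as certain lattice problems. In the mixed case, dual network systems are a known well-behaved class \cite{CDEW}, recently solved in strongly polynomial time by Zambelli \cite{Zam}. They satisfy our condition. Related notions of unimodularity appear in discrete convexity \cite{DK} and in stochastic programming \cite{KSA}. On the primal side, De Loera, Hemmecke and Lee \cite{DHL} bound the number of augmentations for linear and integer programs by the size of the test set. Brand, Kouteck\'y, Lassota and Ordyniak \cite{BKLO} bound the norm of mixed Graver elements for several classes of matrices. Our lower bound concerns their number, and it holds matrix by matrix.

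Section \ref{se:review} collects the notation and the classical results that we need. Section \ref{se:walls} introduces walls and blocks and identifies the smallest double test set. Section \ref{se:size} studies the size of that set, and Section \ref{se:cuts} proves the main results on cutting planes. Section \ref{se:rec} deals with recognition, and Section \ref{se:end} closes with some remarks.

\section{Review of Results on Test Sets, Cuts and Unimodularity}\label{se:review}

We fix $A=(A^R,A^I)\in\Z^{m\times n}$, where $A^R$ has rank $m$ and $A^I$ has $k\ge1$ columns. The rank condition holds for every system of inequalities once continuous slacks are added. Put $\X=\R^{n-k}\times\Z^k$ and consider
\begin{equation}\label{eq:mip}
\min\{c^Tx \mid x\in P\cap\X\},\qquad P=\{x\in\R^n\mid Ax=b,\ l\le x\le u\}.\tag{MIP}
\end{equation}
The \concept{data} $b,c,l,u$ are arbitrary real vectors with $l\le u$. We write $x=(x^R,x^I)$ and $\pi(x)=x^I$. Translating the continuous variables, we may and do assume that $b=0$.

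Let $L=\ker A$ and $L_0=\{h\in L\mid h^I=0\}$. A \concept{lift} of $z\in\R^k$ is a vector $h\in L$ with $h^I=z$. Every $z$ has one. We write $h'\sqsubseteq h$ if each $h'_j$ lies between $0$ and $h_j$. A sum $h=\sum_i h^i$ is \concept{conformal} if $h^i\sqsubseteq h$ for all $i$. The \concept{elementary vectors} of a subspace are its nonzero vectors of minimal support, and every vector of the subspace is a conformal sum of them. Those of $L_0$ are, up to scaling, the padded circuits $\C(A^R)$.

Following \cite{PR}, let $\T\subseteq L\cap\X$ with $0\in\T$. The pair $(\T,\C(A^R))$ is a \concept{universal double test set} if, for all data and every feasible non-optimal $x$, some point $x+t+v$ is feasible and better than $x$. Here $t\in\T$, and $v$ is a nonnegative combination of padded circuits, that is, any vector of $L_0$. Unlike \cite{PR}, we ask this for real data and not only for integer data.

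For a polytope $S\subseteq\R^k$, the \concept{Chv\'atal--Gomory closure} $S'$ consists of the $z\in S$ with $a^Tz\le\lfloor\max_{z'\in S}a^Tz'\rfloor$ for all $a\in\Z^k$. The \concept{split closure} \cite{CKS} of $P$ is
\[
\SC(P)=\bigcap_{a\in\Z^k,\ a_0\in\Z}\conv\{x\in P\mid a^Tx^I\le a_0\ \text{ or }\ a^Tx^I\ge a_0+1\}.
\]
The Chv\'atal--Gomory cuts of $\pi(P)$, known as projected cuts \cite{BCDFL}, are split cuts with one empty side. Hence
\begin{equation}\label{eq:chain}
\conv(\pi(P)\cap\Z^k)\subseteq\pi(\SC(P))\subseteq\pi(P)'.
\end{equation}

A \concept{parity class} is a coset of $2\Z^k$ in $\Z^k$. Let $W$ be an integer matrix with $k$ columns whose rows include the unit vectors. We use three classical facts, see \cite[Chapter 19]{Sch}.
\begin{itemize}
\item If $W$ is totally unimodular, then $\{z\mid d\le Wz\le d'\}$ is an integral polytope for all integer vectors $d,d'$ \cite{HK}.
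\item If $W$ is totally unimodular and $z\in\Z^k$, then $Wz$ is a conformal sum of elementary vectors of $W\R^k$ with entries in $\{0,\pm1\}$.
\item (Ghouila-Houri \cite{GH}.) $W$ is totally unimodular if and only if every parity class contains a vector $z$ with $\|Wz\|_\infty\le1$.
\end{itemize}

\section{Walls and Blocks of a MIP}\label{se:walls}

\subsection{Walls}

Let $U=L_0^\perp$. Its vectors have the form $y=((A^R)^Tp,\,t)$ with $p\in\R^m$ and $t\in\R^k$. Setting $\omega(y)=t-(A^I)^Tp$, we have
\begin{equation}\label{eq:omega}
h\in L\iff y^Th=\omega(y)^Th^I\ \text{ for all }y\in U.
\end{equation}
Up to scaling, the elementary vectors of $U$ are the unit vectors of the integer coordinates and the rows of the tableaux $B^{-1}A^R$, padded with zeros. The map $\omega$ sends a row of $B^{-1}A^R$ to the corresponding row of $-B^{-1}A^I$.

\begin{definition}
A \concept{wall} of $A$ is a primitive vector $w\in\Z^k$ such that $w=\omega(y)$ for some elementary vector $y$ of $U$. The \concept{wall matrix} $W$ has one row for each pair $\pm w$ of walls. In particular, it contains the identity.
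\end{definition}

The set $\G^*$ of \cite{PR} is the Graver basis attached to $W$. It is the finite set of nonzero $z\in\Z^k$ such that no $z'\in\Z^k\setminus\{0,z\}$ satisfies $Wz'\sqsubseteq Wz$. The first part of the next lemma is the projection step of Benders \cite{Ben}. The second is due to Hemmecke \cite[Corollary 4]{Hem}.

\begin{lemma}\label{le:proj}
(i) Let $\beta(y)=\max\{y^Tx\mid l\le x\le u\}$. Then $z\in\pi(P)$ if and only if $\omega(y)^Tz\le\beta(y)$ for all elementary $y\in U$. In particular, $\pi(P)$ is empty or of the form $\{z\mid d\le Wz\le d'\}$.

(ii) If $Wz'\sqsubseteq Wz$ and $h$ is a lift of $z$, then $z'$ has a lift $h'\sqsubseteq h$.
\end{lemma}

\begin{proof}
The lifts of $z$ form a translate of $L_0$. By separation and \eqref{eq:omega}, it meets the box $[l,u]$ if and only if $\omega(y)^Tz\le\beta(y)$ for all $y\in U$. Both sides are additive on conformal sums, so elementary vectors suffice.

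For (ii), apply (i) to the box between $0$ and $h$. For elementary $y$ we have $\omega(y)^Tz'\le\max\{0,\omega(y)^Tz\}=\max\{0,y^Th\}\le\beta(y)$.
\end{proof}

\subsection{Blocks}

\begin{definition}\label{def:block}
The \concept{blocks} of $A$ are the connected components of the column matroid of $A^R$, together with the single integer coordinates. For a block $K$, let $U_K$ be the space of vectors of $U$ supported in $K$, and let $T_K=\omega(U_K)$ and $r_K=\dim T_K$. The \concept{walls of $K$} are those that come from elementary vectors in $U_K$. The \concept{coupling rank} of $A$ is $r(A)=\max_K r_K$.
\end{definition}

We have $U=\bigoplus_KU_K$. In concrete terms, row operations bring $A^R$ to its finest block diagonal form, and $r_K$ is the rank of the rows of $A^I$ lying beside the block $K$. An integer coordinate has $r_K=1$.

Fix a basis $B$ and a continuous block $K$. For $p\in B\cap K$, let $y^p\in U_K$ be the tableau row of the basic column $p$. These rows form a basis of $U_K$. Join $p$ to $j\in K\setminus B$ when $y^p_j\ne0$. The resulting bipartite graph is connected, because $K$ is a connected component \cite{Oxl}. Consider a shortest path
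\[
p_0,\ j_1,\ p_1,\ \dots,\ j_q,\ p_q\qquad(q\ge0)
\]
between two basic columns. Among the rows $y^{p_0},\dots,y^{p_q}$, only $y^{p_{i-1}}$ and $y^{p_i}$ are nonzero at $j_i$. Hence, up to scaling, exactly one nonzero combination
\begin{equation}\label{eq:path}
y=\alpha_0y^{p_0}+\dots+\alpha_qy^{p_q}
\end{equation}
vanishes at $j_1,\dots,j_q$, and all its coefficients are nonzero. We call it a \concept{path vector}. It is elementary, since a vector of $U$ supported in $\supp y$ is a combination of the same rows and vanishes at the same $j_i$.

\begin{lemma}\label{le:span}
For every block $K$, the matrices $ww^T$, with $w$ a wall of $K$, span the space $\lin\{tt^T\mid t\in T_K\}$. A set of $\binom{r_K+1}{2}$ walls giving a basis of this space can be found in polynomial time.
\end{lemma}

\begin{proof}
This is clear for an integer coordinate. For a continuous block, choose one path vector for each pair of basic columns in $K$, possibly equal, and let $\mathcal S$ be the span of their matrices $\omega(y)\omega(y)^T$. Write $t_p=\omega(y^p)$.

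We show that $t_pt_{p'}^T+t_{p'}t_p^T\in\mathcal S$ by induction on the distance between $p$ and $p'$. For $p=p'$ this holds by definition. Otherwise expand $\omega(y)\omega(y)^T$ for the path vector \eqref{eq:path} that joins them. The desired matrix appears with coefficient $\alpha_0\alpha_q\ne0$, and every other term belongs to a pair at smaller distance.

Since the $t_p$ span $T_K$, the space $\mathcal S$ is the one in the statement. A basis is extracted from our at most $m^2$ generators by Gaussian elimination.
\end{proof}

We say that $z,z'\in\Z^k$ are \concept{separated} if $(w^Tz)(w^Tz')=0$ for every wall $w$. By Lemma \ref{le:span}, this implies $(t^Tz)(t^Tz')=0$ for all $t\in T_K$. A real vector space is not the union of two proper subspaces, so
\begin{equation}\label{eq:sep}
\text{if $z$ and $z'$ are separated, then for each block $K$ one of them lies in }T_K^\perp.
\end{equation}

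\begin{example}\label{ex:good}
If $A^R$ is the identity, then $r(A)=1$ and $W$ consists of the unit vectors and the normalized rows of $A^I$. This is the pure integer case. For the matrix $(1,-1\mid2,2)$ studied in \cite{PR}, the rows of $W$ are $(1,0)$, $(0,1)$ and $(1,1)$.

In a dual network system there are node variables, some of them integer, and continuous variables equal to differences of two node variables. The elementary vectors correspond to paths and cycles. Every wall has the form $\pm e_i$ or $e_i-e_j$, so $W$ is totally unimodular. A special case is the mixing set \cite{GP}, with continuous variables $s,\,s-z_1,\dots,\,s-z_k$. It has $r(A)=k$.
\end{example}

\begin{example}\label{ex:k4}
Consider circulations in the complete graph on four nodes, with a continuous $4$-cycle and two integer diagonals. Then
\[
L=\{(s,\ s+z_1,\ s+z_1+z_2,\ s+z_2;\ z_1,z_2)\}.
\]
Both $(1,1)$ and $(1,-1)$ are walls. So $A$ is totally unimodular, but $W$ is not.
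\end{example}

\subsection{The smallest double test set}

\begin{definition}
A lift $h$ of a nonzero $z\in\Z^k$ is \concept{irreducible} if every $h'\in L\cap\X$ with $h'\sqsubseteq h$ has integer part $0$ or $z$. We denote by $\Gamma$ the set of vectors that have an irreducible lift.
\end{definition}

These are the nonzero integer parts of Hemmecke's mixed Graver basis. Clearly $\Gamma=-\Gamma$. The elements of $\Gamma$ are primitive, since $h/N\sqsubseteq h$ for every integer $N\ge 1$. Lemma \ref{le:proj}(ii) gives $\Gamma\subseteq\G^*$. By induction on $\|h^I\|_1$, every $h\in L\cap\X$ with $h^I\ne0$ is a conformal sum of irreducible lifts.

\begin{proposition}\label{pr:min}
The pair $(\T,\C(A^R))$ is a universal double test set if and only if $\Gamma\subseteq\pi(\T)$.
\end{proposition}

\begin{proof}
Let $\Gamma\subseteq\pi(\T)$, and let $x,x'$ be feasible with $c^Tx'<c^Tx$. If their integer parts agree, take $t=0$. Otherwise write $x'-x$ as a conformal sum of irreducible lifts. One summand $h$ has negative cost, and $x+h$ is feasible. Some $t\in\T$ has $t^I=h^I$, and then $h-t\in L_0$.

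Conversely, let $h$ be an irreducible lift of $z$. Take the box between $0$ and $h$ and the objective $-z^Tx^I$. The point $0$ is not optimal, and every better feasible point has integer part $z$.
\end{proof}

\section{The size of a double test set}\label{se:size}

\subsection{Shortest vectors in a parity class}

For weights $\lambda\in\R^n_{>0}$, put $\langle h,h'\rangle_\lambda=\sum_j\lambda_jh_jh'_j$. Let $h_\lambda(z)$ be the lift of $z$ of least norm, that is, the unique lift that is $\lambda$-orthogonal to $L_0$. It is linear in $z$ and a rational function of $\lambda$. Define
\[
Q_\lambda(z,z')=\langle h_\lambda(z),h_\lambda(z')\rangle_\lambda,\qquad Q_\lambda(z)=Q_\lambda(z,z).
\]
We have $Q_\lambda(z)\ge(\min_j\lambda_j)\|z\|_2^2$. So for a parity class $\sigma$, the set $M_\sigma(\lambda)$ of minimizers of $Q_\lambda$ on $\sigma$ is finite and nonempty. Each wall can be recovered from these forms.

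\begin{lemma}\label{le:limit}
For every wall $w$ there are $\gamma>0$ and a sequence of weights along which $Q_\lambda(z,z')\to\gamma\,(w^Tz)(w^Tz')$ for all $z,z'$.
\end{lemma}

\begin{proof}
Let $w=\omega(y)$ with $y$ elementary, and let $Y=\supp y$. The only vectors of $U$ supported in $Y$ are the multiples of $y$, so the projection of $L_0$ to $\R^Y$ is the hyperplane orthogonal to $y$. Hence the lifts of $z$ project onto the whole hyperplane $\{h\in\R^Y\mid y^Th=w^Tz\}$. The least squared Euclidean norm on this hyperplane is $(w^Tz)^2/\|y\|_2^2$.

Give weight $1$ to $Y$ and weight $\varepsilon$ to the other coordinates. Then $Q_\lambda(z)$ tends to this number as $\varepsilon\to0$, and polarization gives the claim.
\end{proof}

\begin{lemma}\label{le:stable}
If a vector $z$ belongs to $M_\sigma(\lambda)$ for a dense set of weights $\lambda$, then $\|Wz\|_\infty\le1$.
\end{lemma}

\begin{proof}
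By continuity, $z\in M_\sigma(\lambda)$ for all $\lambda$. Let $w$ be a wall. As $w$ is primitive, some $z'\in\sigma$ has $w^Tz'\in\{0,1\}$. Passing to the limit in $Q_\lambda(z)\le Q_\lambda(z')$ gives $(w^Tz)^2\le1$.
\end{proof}

If $z,z'\in\Z^k$ are not separated, then by Lemma \ref{le:limit} the rational function $\lambda\mapsto Q_\lambda(z,z')$ is not identically zero. Call $\lambda$ \concept{generic} if none of these countably many functions vanishes at $\lambda$. The other weights form a null set, so generic weights are dense.

\begin{lemma}\label{le:dec}
Let $\lambda$ be generic and let $\sigma\ne2\Z^k$. Every $z\in M_\sigma(\lambda)$ is a sum of pairwise separated elements of $\Gamma$.
\end{lemma}

\begin{proof}
Write $h=h_\lambda(z)$ as a conformal sum of irreducible lifts $h^i$, with integer parts $g^i\in\Gamma$. The vector $h-2h^i$ is a lift of $z-2g^i\in\sigma$, and $|h-2h^i|\le|h|$ coordinatewise. By minimality $Q_\lambda(z-2g^i)=Q_\lambda(z)$, which says that $Q_\lambda(g^i,z-g^i)=0$.

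Since $\lambda$ is generic, $g^i$ and $z-g^i$ are separated. So for each wall $w$, every number $w^Tg^i$ equals $0$ or $w^Tz$. These numbers add up to $w^Tz$, hence at most one of them is nonzero.
\end{proof}

\subsection{The lower bound and the extremal matrices}

\begin{theorem}\label{th:size}
Every double test set of $A$ that is universal for real data has at least $2^{r(A)+1}-2$ distinct nonzero integer parts.
\end{theorem}

\begin{proof}
Let $K$ be a block with $r_K=r=r(A)$. Since $T_K$ is rational, $\Z^k/(\Z^k\cap T_K^\perp)\cong\Z^r$. Reduction modulo $2$ gives a surjective homomorphism $\psi:\Z^k\to(\Z/2\Z)^r$. It vanishes on $\Z^k\cap T_K^\perp$ and is constant on parity classes.

Let $\tau$ be a nonzero value of $\psi$, taken on the class $\sigma$. By Lemma \ref{le:dec}, $\sigma$ contains a sum of pairwise separated elements of $\Gamma$. By \eqref{eq:sep}, all of them but one lie in $T_K^\perp$. The remaining one, $g$, satisfies $\psi(g)=\psi(-g)=\tau$. Thus $|\Gamma|\ge2(2^r-1)$, and Proposition \ref{pr:min} finishes the proof.
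\end{proof}

\begin{remark}\label{re:int}
The bound fails if only integer data are allowed. Take continuous flows on a complete graph with $k+1$ nodes, and add $k$ integer arcs joining one node to the others. Then $r(A)=k$. For integer data, total unimodularity of $A$ shows that the circuits of $A$ give a double test set, and they have $O(k^2)$ integer parts.
\end{remark}

\begin{theorem}\label{th:parity}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] $W$ is totally unimodular.
\item[(b)] $\|Wg\|_\infty\le1$ for all $g\in\Gamma$.
\item[(c)] Any two elements of $\Gamma$ that are congruent modulo $2$ are equal or opposite.
\end{enumerate}
When they hold, $\Gamma=\G^*$. If $r(A)=k$, they are also equivalent to $|\Gamma|=2^{k+1}-2$.
\end{theorem}

\begin{proof}
Assume (a). For $z\in\G^*$, the vector $Wz$ is elementary with entries in $\{0,\pm1\}$. It is determined up to sign by its support, and hence by the parity class of $z$. As $\Gamma\subseteq\G^*$, we obtain (b) and (c). Moreover, the class of $z$ contains a sum of pairwise separated elements of $\Gamma$. For any summand $g$, (b) gives $\supp Wg\subseteq\supp Wz$, so $g=\pm z$. Therefore $\Gamma=\G^*$.

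Assume (b). By Lemma \ref{le:dec}, each parity class contains a vector $z$ with $\|Wz\|_\infty\le1$. The theorem of Ghouila-Houri gives (a).

Assume (c). Let $O(\sigma)$ be the set of rows of $W$ that take odd values on $\sigma$. We find $z\in\sigma$ with $\|Wz\|_\infty\le1$ by induction on $|O(\sigma)|$. As $W$ contains the identity, $O(\sigma)$ is empty only for $\sigma=2\Z^k$, where $z=0$ works. For the other classes there are two cases.

Suppose that, for some generic $\lambda$, Lemma \ref{le:dec} writes a vector of $M_\sigma(\lambda)$ with at least two summands. Let $\sigma_i$ be their classes. Then $O(\sigma)$ is the disjoint union of the sets $O(\sigma_i)$, which are nonempty because the summands are primitive. By induction there are $z^i\in\sigma_i$ with $\|Wz^i\|_\infty\le1$. The support of $Wz^i$ is $O(\sigma_i)$, so $z=\sum_iz^i$ works.

Otherwise $M_\sigma(\lambda)\subseteq\Gamma$ for every generic $\lambda$. This set is symmetric, so by (c) it is always the same pair $\pm g$. Lemma \ref{le:stable} applies to $g$. This completes the induction, and (a) follows.

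Finally, if $r(A)=k$, the proof of Theorem \ref{th:size} shows that $\Gamma$ meets every parity class other than $2\Z^k$. It does not meet $2\Z^k$. So (c) is equivalent to $|\Gamma|=2^{k+1}-2$.
\end{proof}

By Example \ref{ex:good}, the mixing sets attain the bound of Theorem \ref{th:size} for every value of $r(A)$.

\section{When one round of cuts suffices}\label{se:cuts}

\subsection{Feasibility and the integer projection}

We now state the main result.

\begin{theorem}\label{th:cuts}
Let $A^R$ have full row rank. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $W$ is totally unimodular.
\item[(b)] For all real $b,l,u$, we have $\pi(P)'=\conv(\pi(P)\cap\Z^k)$.
\item[(c)] For all real $b,l,u$, we have $\pi(\SC(P))=\conv(\pi(P)\cap\Z^k)$.
\item[(d)] For all real $b,l,u$, if $\SC(P)\ne\emptyset$ then $P\cap\X\ne\emptyset$.
\end{enumerate}
\end{theorem}

For the proof we attach to each parity class $\sigma$ the set
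\[
D_\sigma=\{v\in\R^n\mid v\ge|h|\text{ for some }h\in L\text{ with }h^I\in\sigma\}.
\]
The first lemma turns (d) into a convexity statement. Its midpoint argument is modelled on the familiar one for the centre of the cube \cite{CCH}.

\begin{lemma}\label{le:convex}
If statement (d) holds, then every $D_\sigma$ is convex.
\end{lemma}

\begin{proof}
Let $v\in\conv D_\sigma$. Then $v\ge\sum_i\mu_i|h^i|$, where the $\mu_i$ are convex coefficients and each $h^i$ is a lift of some $z^i\in\sigma$. Fix $z^0\in\sigma$ and a lift $h^0$ of it, and let
\[
x^0=h^0/2,\qquad P=\{x\in L\mid x^0-v/2\le x\le x^0+v/2\}.
\]
We claim that $x^0\in\SC(P)$. Let $a\in\Z^k$ and $a_0\in\Z$. The point $x^0$ itself satisfies the disjunction unless $a^Tz^0=2a_0+1$. In that case every $a^Tz^i$ is odd. Choose signs $\epsilon_i$ with $\epsilon_ia^Tz^i\ge1$, and put $f=\sum_i\mu_i\epsilon_ih^i$. Then $f\in L$, $|f|\le v$ and $a^Tf^I\ge1$. So the points $x^0\pm f/2$ belong to $P$ and satisfy the disjunction, and their midpoint is $x^0$. This proves the claim.

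By (d) there is $x\in P\cap\X$. The vector $h=2x-h^0$ lies in $L$, has integer part in $\sigma$, and satisfies $|h|\le v$. Thus $v\in D_\sigma$.
\end{proof}

The second lemma shows that convexity prevents the shortest vectors from changing.

\begin{lemma}\label{le:const}
If $D_\sigma$ is convex, then $M_\sigma(\lambda)$ does not depend on $\lambda$.
\end{lemma}

\begin{proof}
Fix $\lambda$ and let $z,z'\in M_\sigma(\lambda)$. Both $|h_\lambda(z)|$ and $|h_\lambda(z')|$ minimize the strictly convex function $\sum_j\lambda_jv_j^2$ on $D_\sigma$, so they are equal. It follows that the vectors
\[
h^+=h_\lambda(z+z')\qquad\text{and}\qquad h^-=h_\lambda(z-z')
\]
have disjoint supports.

Let $\lambda'$ differ from $\lambda$ in a single coordinate $j$. One of $h^+,h^-$ vanishes at $j$. Say it is $h^+$, the other case being symmetric. Then $\langle h^+,\cdot\rangle_{\lambda'}=\langle h^+,\cdot\rangle_\lambda$. Hence $h^+$ is $\lambda'$-orthogonal to $L_0$, that is, $h^+=h_{\lambda'}(z+z')$. Since $h_{\lambda'}(z-z')-h^-\in L_0$, we get
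\[
Q_{\lambda'}(z)-Q_{\lambda'}(z')=Q_{\lambda'}(z+z',z-z')=\langle h^+,h^-\rangle_{\lambda'}=0.
\]
So all elements of $M_\sigma(\lambda)$ remain tied when one weight is changed.

For $\lambda'$ close to $\lambda$, the minimizers of $Q_{\lambda'}$ on $\sigma$ lie in a fixed finite set. By continuity, $M_\sigma(\lambda')\subseteq M_\sigma(\lambda)$ when $\lambda'$ is close enough. If in addition only one weight is changed, the ties force equality. Thus $M_\sigma$ is locally constant, and therefore constant, on each axis-parallel half-line of $\R^n_{>0}$. Any two weight vectors are joined by at most $n$ moves along such half-lines.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cuts}]
Assume (a), and let $P\ne\emptyset$. By Lemma \ref{le:proj}, $\pi(P)=\{z\mid d\le Wz\le d'\}$. Hence $\pi(P)'$ is contained in $\{z\mid\lceil d\rceil\le Wz\le\lfloor d'\rfloor\}$, which is an integral polytope inside $\pi(P)$. This gives (b). By \eqref{eq:chain}, (b) implies (c), and clearly (c) implies (d).

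Assume (d). By Lemmas \ref{le:convex} and \ref{le:const}, each parity class contains a vector $z$ that is shortest for all weights. By Lemma \ref{le:stable}, $\|Wz\|_\infty\le1$. The theorem of Ghouila-Houri gives (a).
\end{proof}

\begin{remark}
Rational data suffice in Theorem \ref{th:cuts}. The set $D_\sigma$ is closed, and its convex hull is stable under increasing coordinates. So if $D_\sigma$ is not convex, some rational $v$ lies in $\conv(D_\sigma)\setminus D_\sigma$. The lift $h^0$ can be chosen rational as well.
\end{remark}

\begin{example}[Continuation of Example \ref{ex:k4}]
The vectors $h=(-1,0,1,0;1,1)$ and $h'=(0,1,0,-1;1,-1)$ are lifts of congruent vectors. The midpoint of $|h|$ and $|h'|$ is $v=(\frac12,\frac12,\frac12,\frac12;1,1)$. The box with centre $h/2$ and side lengths $v$ gives
\[
\pi(P)=\{z\mid |z_1+z_2-1|\le\tfrac12,\ |z_1-z_2|\le\tfrac12\}.
\]
This set has no integer point, while $h/2\in\SC(P)$.
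\end{example}

\subsection{The mixed integer hull}

Theorem \ref{th:cuts} covers objectives that involve only the integer variables. For arbitrary objectives the coupling rank enters as well.

\begin{theorem}\label{th:hull}
Let $A^R$ have full row rank. Then $\SC(P)=\conv(P\cap\X)$ for all real $b,l,u$ if and only if $W$ is totally unimodular and $r(A)=1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $x\in\SC(P)$ and $z=x^I$. Write $z=\sum_i\mu_iz^i$ as a convex combination of integer vectors with $\lfloor Wz\rfloor\le Wz^i\le\lceil Wz\rceil$. We define points $x^i$ block by block.

For a block $K$, the space $T_K$ is zero or is spanned by a wall $w$. If $T_K=0$ or $w^Tz\in\Z$, put $x^i_K=x_K$. Otherwise, the split with normal $w$ gives $x=(1-\theta)x'+\theta x''$ with $x',x''\in P$ on its two sides. Shortening the segment, we may assume that $w^Tx'^I=\lfloor w^Tz\rfloor$ and $w^Tx''^I=\lceil w^Tz\rceil$. Then $\theta$ is the fractional part of $w^Tz$. Put $x^i_K=x'_K$ if $w^Tz^i=\lfloor w^Tz\rfloor$, and $x^i_K=x''_K$ otherwise. The second case has total weight $\theta$, so $\sum_i\mu_ix^i_K=x_K$.

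On the integer coordinates this rule gives $\pi(x^i)=z^i$. Each $x^i$ satisfies the bounds, and it satisfies \eqref{eq:omega} for $y$ in each $U_K$. So $x^i\in P\cap\X$, and $x\in\conv(P\cap\X)$.

\emph{Necessity.} By Theorem \ref{th:cuts}, $W$ is totally unimodular. Suppose that some block has $r_K\ge2$. We find in it a mixing set with two integer variables, which is known to need two rounds \cite{DG,Dey}.

Choose basic columns $p_0,p_q\in K$, at the least possible distance, such that $\omega(y^{p_0})$ and $\omega(y^{p_q})$ are linearly independent. Let $y$ be their path vector \eqref{eq:path}. For $0<i<q$, minimality makes $\omega(y^{p_i})$ a multiple of both, so it is zero. Put
\[
y'=\sum_{i<q}\alpha_iy^{p_i},\qquad y''=\alpha_qy^{p_q}.
\]
The vectors $y'$, $y''$ and $y=y'+y''$ are all path vectors. So $\omega(y')=\gamma_1w_1$ and $\omega(y'')=-\gamma_2w_2$, with independent walls $w_1,w_2$ and $\gamma_1,\gamma_2>0$. Also, $\gamma_1w_1-\gamma_2w_2$ is a multiple of a wall. By total unimodularity and Cramer's rule, that wall is $\pm w_1\pm w_2$. Hence $\gamma_1=\gamma_2$, and we scale $y$ so that both equal $1$. Total unimodularity also gives $g^1,g^2\in\Z^k$ with $w_i^Tg^j=\delta_{ij}$.

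Let $Y=\supp y'\cup\supp y''$. A vector of $U$ supported in $Y$ is a combination of the rows $y^{p_i}$ that vanishes at $j_1,\dots,j_{q-1}$. It is therefore a combination of $y'$ and $y''$. So the equations \eqref{eq:omega} for $y'$ and $y''$ are the only conditions that $x\in L$ imposes on $x_Y$ and $z=x^I$. Fix to zero all coordinates of $Y$ other than $p_0,p_q,j_q$, and put $s=y'_{j_q}x_{j_q}$. The two equations become
\[
-\alpha_0x_{p_0}=s-w_1^Tz,\qquad \alpha_qx_{p_q}=s-w_2^Tz.
\]
Write $\zeta_i=w_i^Tz$. One bound on each of the three coordinates now imposes
\begin{equation}\label{eq:mix}
s\ge0,\qquad s\ge\zeta_1-\tfrac23,\qquad s\ge\zeta_2-\tfrac13.
\end{equation}
Choose a linear map $\Phi$ that sends $(s,\zeta)\in\R^3$ to a point of $L$ with these fixed zeros, this value of $s$, and integer part $\zeta_1g^1+\zeta_2g^2$. Take all remaining bounds so loose that $\Phi(s,\zeta)\in P$ whenever $(s,\zeta)\in[-2,2]^3$ satisfies \eqref{eq:mix}.

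Every point of $P\cap\X$ satisfies $3s\ge\zeta_1+\zeta_2$. This is clear if $\zeta\le0$. If $\zeta_1\ge1$ and $\zeta_1>\zeta_2$, use $3s\ge3\zeta_1-2\ge2\zeta_1-1$. If $\zeta_2\ge1$ and $\zeta_2\ge\zeta_1$, use $3s\ge3\zeta_2-1\ge2\zeta_2$. The point $\bar x=\Phi(\frac29,\bar\zeta)$ with $\bar\zeta=(\frac23,\frac13)$ violates this inequality.

We show that nevertheless $\bar x\in\SC(P)$. Given $a\in\Z^k$, let $\bar a=(a^Tg^1,a^Tg^2)$. If $\bar a^T\bar\zeta\in\Z$, there is nothing to prove. Otherwise, changing the sign of $a$ if needed, its fractional part is $\frac13$. Choose $i$ with $\bar a_i\ne0$ and put $\delta=e_i/\bar a_i$. Then
\[
(\tfrac29,\bar\zeta)=\tfrac23\,(s',\bar\zeta-\tfrac13\delta)+\tfrac13\,(s'',\bar\zeta+\tfrac23\delta),
\]
where $(s',s'')=(0,\frac23)$ if $\bar a_i>0$, and $(s',s'')=(\frac13,0)$ if $\bar a_i<0$. Both points on the right lie in $[-2,2]^3$, satisfy \eqref{eq:mix} and have $\bar a^T\zeta\in\Z$. Their images lie in $P$ and satisfy every disjunction with normal $a$. So $\bar x\in\SC(P)\setminus\conv(P\cap\X)$.
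\end{proof}

\section{About the complexity of recognition}\label{se:rec}

The definition of $W$ runs over all bases of $A^R$, so $W$ cannot in general be written down in polynomial time. We avoid this with the following results from matroid theory. Here $U_{2,4}$ is the four-point line, whose absence as a minor characterizes binary matroids.
\begin{itemize}
\item A binary matroid representable over $\R$ is regular. A real matrix $(I\mid D)$ represents a binary matroid if and only if $D$ is totally unimodular after its rows and columns are scaled to make the entries on a spanning forest of its support graph equal to $1$ \cite{Oxl}.
\item Total unimodularity can be tested, and $2$-separations of a represented matroid can be found, in polynomial time \cite{Sey80,Tru}.
\item (Heller \cite{Hel}.) A simple regular matroid of rank $r$ has at most $\binom{r+1}2$ elements.
\item (Seymour \cite{Sey81}.) In a $3$-connected non-binary matroid, any two elements belong to a common $U_{2,4}$ minor.
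\end{itemize}

\begin{lemma}\label{le:minor}
Given a matroid $M$ represented by a rational matrix, and two elements $e,f$, one can decide in polynomial time whether $M$ has a $U_{2,4}$ minor containing $e$ and $f$.
\end{lemma}

\begin{proof}
We may assume that $M$ is connected. If it is $3$-connected, we test whether it is binary. Otherwise $M$ is a $2$-sum of two smaller connected matroids $M_1,M_2$ with base point $p$, both isomorphic to minors of $M$. A $U_{2,4}$ minor has at most one element on one of the two sides. Also, $p$ can be replaced by any prescribed element of the opposite side when $M_i$ is realized as a minor of $M$.

So if $e,f\in M_1$, the answer is that for $(M_1,e,f)$. If $e\in M_1$ and $f\in M_2$, it is positive exactly when it is positive for $(M_1,e,p)$ or for $(M_2,p,f)$. The parts have at least three elements each and $|M|+2$ elements in total, so the recursion makes a linear number of calls.
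\end{proof}

\begin{theorem}\label{th:rec}
Given $A$, with $A^R$ of full row rank, one can decide in polynomial time whether $W$ is totally unimodular, and compute $W$ if it is.
\end{theorem}

\begin{proof}
For each block $K$, compute the set $N_K$ of $\binom{r_K+1}2$ walls given by Lemma \ref{le:span}. If the matrix formed by all these walls is not totally unimodular, then neither is $W$. Assume that it is. By Heller's bound, $W$ is then totally unimodular if and only if each $N_K$ is \emph{complete}, meaning that it contains all walls of $K$ up to sign. Completeness is automatic when $r_K\le1$.

Let $r_K\ge2$, and write $N=N_K$ and $T=T_K$. Regard each $j\in K$ as the linear functional $h\mapsto h_j$ on $L$, and each $t\in T$ as the functional $h\mapsto t^Th^I$. A combination of the elements of $K$ with coefficients $y$ equals $t$ exactly when $y\in U_K$ and $\omega(y)=t$. Let $M$ be the matroid of the functionals in $K\cup N$, and fix distinct $e,f\in N$. By Lemma \ref{le:minor}, it suffices to show that $N$ is complete if and only if $M$ has no $U_{2,4}$ minor containing $e$ and $f$.

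Suppose that a wall $w=\omega(y)$ of $K$ is missing, with $y$ elementary. Choose $j\in\supp y$ and contract $\supp y\setminus\{j\}$. By minimality of the support, the span of this set meets $T$ only in $0$. After the contraction $j$ is parallel to $w$. So $M$ has a minor $M'$ on $N\cup\{j\}$ represented by $N\cup\{w\}$.

The matroid $M'$ is simple, and it is non-binary by Heller's bound. A $1$- or $2$-separation of $M'$ would cover $N$ by two proper subspaces of $T$. A product of two nonzero linear forms on $T$ would then vanish on $N$, contradicting Lemma \ref{le:span}. Thus $M'$ is $3$-connected, and Seymour's theorem gives the required minor.

Now suppose that $N$ is complete. For every $F\subseteq K\cup N$, the space $\lin(F)\cap T$ is then spanned by elements of $N$. Indeed, it is spanned by $F\cap N$ and the vectors $\omega(y)$ with $y\in U_K$ supported in $F$, and each such $y$ is a sum of elementary vectors supported in $F$.

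Assume that contracting a set $C$ yields a $U_{2,4}$ on $\{e,f,a_1,a_2\}$. Modulo $\lin(C)$, each $a_i$ is a nonzero combination of $e$ and $f$. Hence $\lin(C\cup\{a_i\})\cap T$ is not contained in $\lin(C)$. By the previous paragraph, some $a_i'\in N$ is parallel to $a_i$ modulo $\lin(C)$. Then $e,f,a'_1,a'_2$ form a $U_{2,4}$ in $T/(\lin(C)\cap T)$. As $\lin(C)\cap T$ is spanned by elements of $N$, this is a minor of the matroid of $N$. That matroid is regular, a contradiction.
\end{proof}

\begin{remark}
If $W$ is totally unimodular, it has at most $\binom{k+1}2$ rows. For rational data we can compute the range of each wall over $P$ by linear programming and round it. The result describes $\conv(\pi(P)\cap\Z^k)$. So feasibility, and optimization of any objective in the integer variables, take polynomial time for the matrices of Theorem \ref{th:cuts}.
\end{remark}

\section{Concluding remarks}\label{se:end}

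The matrix from which Puerto and Ruiz Alba build their double test set governs both improving directions and cutting planes for MIPs with real data. Its total unimodularity is equivalent to the success of one round of cuts in deciding feasibility, and to a parity property of the smallest double test set. In that case their set $\G^*$ is exactly the set of integer parts that are needed. Theorem \ref{th:size} shows that the large size they observe cannot be avoided for real data: a universal double test set of polynomial size requires logarithmic coupling rank.

Fractional data are essential here, as Remark \ref{re:int} and the matching matrices show. The proof of Lemma \ref{le:convex} also uses fractional bounds on the integer variables, and we do not characterize the matrices for which one round suffices when those bounds must be integers. Two further questions remain. The first is to describe the matrices for which a fixed number of rounds decides feasibility for all real data. The second is to determine how much larger than $\Gamma$ the set $\G^*$ can be.

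\end{document}
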